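\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\te}{\theta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\aA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\bB}{\mathfrak b}
\newcommand{\g}{\mathfrak g}
\newcommand{\vv}{\mathsf v}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem*{mta}{Theorem A}
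\newtheorem*{mtb}{Theorem B}
\newtheorem*{mtc}{Theorem C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Ensemble controllability of 3D primitive equations by a five-dimensional heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the viscous 3D primitive equations on the torus, controlled through five Fourier modes of the temperature equation. The initial state, the four positive viscosity and diffusion coefficients, the Coriolis parameter, and the smooth stationary sources are only known to lie in a compact set. We prove that one open-loop control steers all the corresponding solutions, in any given time and to any accuracy in any Sobolev norm, to a target that is an arbitrary continuous function of these data.

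We also determine all the finite sets of temperature modes, taken with both horizontal phases, that have this property: their wave vectors must generate $\Z^3$. In the absence of sources, this condition is necessary even for ordinary approximate controllability. Finally, we show that one time-periodic heating approximately realizes a prescribed parameter-dependent family of finite-dimensional dynamical systems, on invariant discs that attract a given ball of initial states.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

The {\it primitive equations} (PEs) describe a rotating stratified fluid in hydrostatic balance and form the core of ocean and climate models. We consider them on the torus $\T^3=\R^3/2\pi\Z^3$, with horizontal variable $x=(x_1,x_2)$ and vertical variable $z$:
\begin{gather}
\p_tv+L_1v+(v\cdot\nabla)v+w\,\p_zv+fv^\bot+\nabla P=h_1,\label{0.1}\\
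\p_zP+\te=0,\qquad \diver v+\p_zw=0,\label{0.2}\\
\p_t\te+L_2\te+v\cdot\nabla\te+w\,\p_z\te=h_2+\eta.\label{0.3}
\end{gather}
Here $v$ and $w$ are the horizontal and vertical velocities, $P$ is the pressure, $\te$ is the temperature, and $\eta$ is a control. The operators $\nabla,\diver,\Delta$ act in $x$, and $L_i=-\nu_i\Delta-\mu_i\p_z^2$. The functions $v,P,h_1$ are even in $z$, while $w,\te,h_2,\eta$ are odd. The state of the system is $u=(v,\te)$. It lives in Sobolev spaces $H^m$, with $V=H^1$ and $\VV=\bigcap_mH^m$, which are defined in Section~\ref{S:1}. We collect the physical parameters in one vector
$$
\alpha=(\nu_1,\mu_1,\nu_2,\mu_2,f,h)\in\mathfrak P=(0,\infty)^4\times\R\times\VV,\qquad h=(h_1,h_2),
$$
where $\VV$ carries the $C^\infty$ topology.

The mathematical theory of the PEs goes back to Lions, Temam, and Wang \cite{LTW}. Global well-posedness in $V$ is due to Cao and Titi \cite{CT07}; see also Kobelkov \cite{Kob}, Kukavica and Ziane \cite{KZ}, and, for the periodic case, Petcu \cite{Pet}. We write $S^\alpha_t(u,\eta)$ for the solution issued from $u$.

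Boulvard, Gao, and Nersesyan \cite{BGN} proved that ten Fourier modes of $\eta$ suffice to bring any given state close to any other one in $L^2$. They pointed out that the choice of the modes does not depend on $\alpha$. Their control, however, depends both on $\alpha$ and on the initial state, and in geophysical problems neither is known exactly. We ask whether a single control can serve all these data at once.

For a finite set $\KK\subset\Z^2\times\{1,2,\dots\}$, let
$$
\HH=\operatorname{span}\{\cos(k\cdot x)\sin pz,\ \sin(k\cdot x)\sin pz:\ (k,p)\in\KK\}.
$$
We call $\KK$ a {\it generator} if the vectors $(k,\pm p)$, $(k,p)\in\KK$, generate the group $\Z^3$. An example is given by five of the ten modes used in \cite{BGN}:
\begin{equation}\label{0.4}
\sin z,\quad\cos x_1\sin z,\quad\sin x_1\sin z,\quad\cos x_2\sin z,\quad\sin x_2\sin z.
\end{equation}

\begin{mta}
Let $\KK$ be a generator, let $m\ge0$ be an integer, let $\mathcal X\subset\mathfrak P\times V$ be compact, and let $\Phi:\mathcal X\to H^m$ be continuous. For any $T,\e>0$, there is a control $\eta\in C_0^\infty((0,T),\HH)$ such that
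$$
\|S_T^\alpha(u,\eta)-\Phi(\alpha,u)\|_m<\e\quad\text{for all }(\alpha,u)\in\mathcal X.
$$
\end{mta}

When $\Phi$ is constant, the fluid is brought near a target without measuring its state or its coefficients. In this case, $u$ may even range over a ball of $V$. Other choices of $\Phi$ permute finitely many states, or send fluids that differ only in their viscosity to unrelated targets. Theorem~\ref{T:4.1} is a more precise statement, which also covers derivatives with respect to $u$. We obtain no bound on the size of $\eta$.

Control of fluids by finitely many modes was initiated by Agrachev and Sarychev \cite{AS05,AS06} and extended to the 3D Navier--Stokes system by Shirikyan \cite{Shi}. Controls acting only on the temperature were used for the 2D Boussinesq system by Glatt-Holtz, Herzog, and Mattingly \cite{GHM} and by Nersesyan and Rissel \cite{NR}. In these works, the control is adapted to a given solution of a given equation. Steering a family of systems with one input is known as {\it ensemble control}. For ordinary differential equations, it was studied by Li and Khaneja \cite{LK} and by Agrachev, Baryshnikov, and Sarychev \cite{ABS}; see \cite{AC,AS20} for families of initial points. To our knowledge, no such result was available for the PEs, even for two initial states and known parameters.

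Two questions about ordinary controllability were left open in \cite{BGN}. Controllability in $H^1$ was obtained there only after adding controls to the velocity equation, and the authors asked for a necessary and sufficient condition on the modes. Theorem A removes the velocity controls, and the next result gives the condition for the spaces $\HH$ defined above.

\begin{mtb}
For a finite set $\KK$, the following properties are equivalent:
\begin{itemize}
\item[\rm(i)] $\KK$ is a generator;
\item[\rm(ii)] the conclusion of Theorem A holds for all $m,\mathcal X,\Phi,T,\e$;
\item[\rm(iii)] for some $\alpha$ with $h=0$, the states that can be reached from the origin with bounded $\HH$-valued controls are dense in $H^0$.
\end{itemize}
The smallest dimension of $\HH$ for which they hold is five.
\end{mtb}

For the PEs without temperature, forced in the velocity equation, saturating sets of modes were recently studied by Lin, Liu, and Lu \cite{LLL} in their proof of exponential mixing under degenerate white noise.

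Our third result concerns long-time behavior. Let $E$ be the span of $d$ vectors of the Fourier basis of $H^0$. We identify $E$ with $\R^d$ and denote its closed unit ball by $D$.

\begin{mtc}
Let $\KK$ be a generator and let $\La\subset\mathfrak P$ be compact. Let $g_\alpha$, $\alpha\in\La$, be smooth diffeomorphisms of $\R^d$ that depend continuously on $\alpha$ in $C^\infty$, equal the identity outside a common ball, and map $D$ into its interior. For any $T,R,\e>0$ and any integer $r\ge1$, there is a smooth $T$-periodic $\HH$-valued control $\eta$ with the following properties. For every $\alpha\in\La$, the map $S_T^\alpha(\cdot,\eta)$ sends the graph $\mathcal M_\alpha$ of some $C^r$ function $D\to H^2\cap E^\bot$ into itself, the induced map of $D$ is $\e$-close to $g_\alpha$ in $C^r$, and
$$
\operatorname{dist}_{H^2}\bigl(S^\alpha_{jT}(u,\eta),\mathcal M_\alpha\bigr)\le2^{-j}\quad\text{for }\|u\|_1\le R,\ j\ge1.
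$$
\end{mtc}

For instance, take any two distinct parameters $\alpha_0,\alpha_1$. Let $g_{\alpha_0}$ be a contraction on $D$, and let $g_{\alpha_1}$ have a Plykin attractor \cite{Ply}, which persists under $C^1$-small perturbations. The same heating then makes all solutions with $\|u\|_1\le R$ converge to one periodic regime for $\alpha_0$, and creates a hyperbolic strange attractor for $\alpha_1$. Prescribed dynamics in fluid models were constructed earlier by Vakulenko \cite{Vak}, who adjusts the viscosity and other data of a 2D Boussinesq system, and by Torres de Lizaur \cite{TdL}, for the Euler equations on suitable manifolds of high dimension. Those systems are autonomous. In Theorem C the forcing is periodic, but the domain and the coefficients are given in advance.

Let us describe the main difficulty. Suppose that $h=0$ and that the dissipation is switched off. For a smooth solution, integration over the layer $\Omega=\T^2\times(0,\pi)$ gives
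\begin{equation}\label{0.5}
\frac{d}{dt}\int_\Omega\te=\int_\Omega\eta,\qquad
\frac{d}{dt}\int_\Omega\Bigl(\frac12|v|^2+z\te\Bigr)=\int_\Omega z\eta.
\end{equation}
Thus no heating can change the difference between the energies of two inviscid solutions. In particular, it cannot produce the translation $v\mapsto v+\zeta$, which is the first step of the Agrachev--Sarychev method. Hence diffusion has to be used, even though our controls act on very short time intervals. We use it through a stability estimate in a norm so weak that the functionals in \eqref{0.5} are discontinuous.

Our starting point is a short-time limit found in \cite{BGN}, in which a change of the velocity is accompanied by a state-dependent change of the temperature. In \cite{BGN}, this by-product is cancelled by a control adapted to the initial state. We show that the by-products generate an algebra of operators large enough to cancel them for all states simultaneously. Once translations are available, we construct dilations of single Fourier modes. A dilated mode can store information on the state and on the parameters, and the nonlinearity multiplies the stored quantities. This yields all polynomial maps.

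Several tools come from earlier work. Large controls on short intervals and the bracket \eqref{2.1} are taken from \cite{BGN}; see also \cite{GHM}. Closed semigroups of maps reachable in small time were used for Schr\"odinger equations by Beauchard and Pozzoli \cite{BP}. The diagonal commutators \eqref{3.3} were used by Bedrossian and Punshon-Smith \cite{BPS} for Galerkin truncations of the 2D Navier--Stokes system.

Section~\ref{S:1} contains the setting and two perturbative results. Translations are constructed in Section~\ref{S:2} and polynomial maps in Section~\ref{S:3}. Theorems A--C are proved in Section~\ref{S:4}. The saturation property of generators is established in Section~\ref{S:5}, and the perturbative results in Section~\ref{S:6}.

\subsubsection*{Notation}

We write $\|\cdot\|_m$ for the Sobolev norms on $\T^3$ and $\lag\cdot,\cdot\rag$ for the bilinear $L^2$ pairing. We set $\imath=(1,0)$, $k^\bot=(-k_2,k_1)$, and $k\wedge l=k^\bot\cdot l$. A prime on a function of $z$ denotes its derivative. The operator $\p_z^{-1}$ multiplies $e^{ipz}$ by $(ip)^{-1}$ if $p\neq0$ and by zero if $p=0$. A velocity field is {\it barotropic} if it does not depend on $z$, and {\it baroclinic} if its vertical mean vanishes.

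\section{Preliminaries on primitive equations}\label{S:1}

\subsection{Functional setting and perturbative results}

Let $\VV_1$ be the space of smooth fields $v:\T^3\to\R^2$ that are even in $z$, have zero mean, and satisfy $\int_\T\diver v\,dz=0$. Let $\VV_2$ be the space of smooth real functions that are odd in $z$. We regard both as subspaces of $\VV=\VV_1\times\VV_2$ and denote by $H^m$ the closure of $\VV$ for $\|\cdot\|_m$.

Let $\UU$ be the complexification of $\VV$, with the $C^\infty$ topology. Complex initial states will allow us to estimate derivatives by Cauchy's formula. Controls and parameters are always real. From now on, {\it a compact set $\La\subset\mathfrak P$ is fixed, and all constants and limits are uniform in $\alpha\in\La$}. We usually omit $\alpha$ from the notation and write $S_t(u)=S_t(u,0)$.

Let $\Pi$ be the orthogonal projection onto the $L^2$-closure of $\VV_1$. On even fields, it keeps the baroclinic part and applies the 2D Leray projection to the vertical mean. We set
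\begin{gather*}
w[v]=-\p_z^{-1}\diver v,\qquad Q\te=-\nabla\p_z^{-1}\te,\qquad Mu=(L_1v+f\Pi v^\bot+Q\te,\,L_2\te),\\
B_1(v,\tilde v)=\Pi\bigl((v\cdot\nabla)\tilde v+w[v]\p_z\tilde v\bigr),\qquad B_2(v,\tilde\te)=v\cdot\nabla\tilde\te+w[v]\p_z\tilde\te.
\end{gather*}
Let $B(u,\tilde u)=(B_1(v,\tilde v),B_2(v,\tilde\te))$, $B(u)=B(u,u)$, and $b(u,\tilde u)=B(u,\tilde u)+B(\tilde u,u)$. The expressions $B_1(v)$ and $b_1(v,\tilde v)$ are defined in the same way. System \eqref{0.1}--\eqref{0.3} becomes
\begin{equation}\label{1.1}
\dot u=F(u)+\eta,\qquad F(u)=h-Mu-B(u).
\end{equation}

\begin{proposition}\label{P:1.1}
{\rm(a)} For real $u\in V$ and bounded $\HH$-valued $\eta$, Eq.~\eqref{1.1} has a unique solution in $C([0,T],V)\cap L^2(0,T;H^2)$ for any $T$. Its norm is bounded on bounded sets of data.

{\rm(b)} For complex $u\in H^2$ and $\eta\in L^2(0,T;\HH)$, there is a unique maximal solution, locally in $C_tH^2\cap L^2_tH^3$. It is holomorphic in $u$, its lifetime is bounded below on bounded sets of data, and it continues as long as its $H^2$-norm is bounded. The set of $(\alpha,u,\eta)\in\La\times\UU\times L^2$ for which it exists on $[0,T]$ is open, and on this set the solution depends continuously on the data in $C([0,T],\UU)$.

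{\rm(c)} If solutions with $\eta=0$ are bounded in $C([0,T],H^1)\cap L^2(0,T;H^2)$, then their values at time $T>0$ lie in a compact subset of $\UU$.
\end{proposition}

Part (a) is the global existence theorem \cite{CT07,Pet}; see also Proposition~1.1 in \cite{BGN}. Parts (b) and (c) are standard consequences of the inequality
$$
\|B(u,\tilde u)\|_0\le C\bigl(\|u\|_1\|u\|_2\|\tilde u\|_1\|\tilde u\|_2\bigr)^{1/2}
$$
(see Proposition~2.2 in \cite{CT03}). Indeed, by the Leibniz rule, $B$ is a bilinear map from $C_tH^2\cap L_t^2H^3$ to $L^2_tH^1$ of norm $O(T^{1/4})$, so Picard's iteration applies. The Leibniz rule and interpolation also give
$$
\tfrac{d}{dt}\|u\|_m^2+c\|u\|_{m+1}^2\le C\bigl(1+\|u\|_1^2\|u\|_2^2\bigr)\|u\|_m^2+C\|h+\eta\|_{m-1}^2,\quad m\ge1,
$$
which yields persistence of regularity and smoothing.

The {\it weak norm} mentioned in the Introduction is
$$
|u|=\|v\|_{L^2_zH^2_x}+\|\p_z^{-1}\te\|_{L^2_zH^2_x}.
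$$
For $k\in\Z^2\setminus\{0\}$, let $\vv_k=i|k|^{-2}k^\bot e^{ik\cdot x}$, and let $E_k\subset\VV_1$ be the plane spanned by $c_k=\re\vv_k$ and $s_k=\im\vv_k$. The form $B$ vanishes on $E_k\times E_k$. For $\zeta\in E_k$, we have
\begin{equation}\label{1.2}
b(\zeta,u)=\bigl(\Pi((\zeta\cdot\nabla)v+(v\cdot\nabla)\zeta),\ \zeta\cdot\nabla\te\bigr),
\end{equation}
and this transport operator generates a strongly continuous group in every $H^m$. The next two propositions are proved in Section~\ref{S:6}.

\begin{proposition}\label{P:1.2}
Let $K\subset\UU$ be compact, let $\de>0$, and assume that $S_\de$ is defined on $K$ for all $\alpha\in\La$. For any $m$, there are $c,C>0$ such that, if $u\in K$, $\tilde u\in\UU$, and $|\tilde u-u|\le c$, then $S_\de(\tilde u)$ is defined and
$$
\|S_\de(\tilde u)-S_\de(u)\|_m\le C|\tilde u-u|.
$$
\end{proposition}

\begin{proposition}\label{P:1.3}
Let $\eta\in\HH$, $\xi\in\VV_2$, and $\zeta\in E_k$, and let $u,y$ vary in a compact subset of $\UU$. As $\de=\la^{-2}\to0^+$, the following expressions are eventually defined and satisfy, uniformly and in every $H^m$,
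\begin{align}
S_\de(u)&=u+\de F(u)+O(\de^2),\label{1.3}\\
S_\de(u,\de^{-1}\eta)&\to u+\eta,\label{1.4}\\
S_\de(u+\de^{-1}\xi)-\de^{-1}\xi&\to\bigl(v-Q\xi,\ \te-L_2\xi-B_2(v-\tfrac12Q\xi,\xi)\bigr),\label{1.5}\\
S_\de(u+\de^{-1}\zeta)-\de^{-1}\zeta&\to e^{-b(\zeta,\cdot)}u-L_1\zeta,\label{1.6}\\
S_\de(u+\la y)-\la y&=u-B(y)-\la^{-1}\bigl(My+b(y,u-\tfrac12B(y))\bigr)+\varrho,\label{1.7}
\end{align}
where the velocity component of $\varrho$ is $O(\la^{-2})$ and its temperature component is $O(\la^{-1})$.
\end{proposition}

For real data and in the $H^1$-norm, limits \eqref{1.4} and \eqref{1.5} are contained in Proposition~1.2 of \cite{BGN}.

\subsection{Attainable maps}

By a {\it map} we mean a continuous function $\Phi:\La\times\UU\to\UU$. Maps are composed at fixed $\alpha$.

\begin{definition}
A map $\Phi$ is {\it attainable in time} $T\ge0$ if, for any compact set $K\subset\UU$, any $m$, and any $\e>0$, there are $t>0$ with $|t-T|<\e$ and $\eta\in L^\infty(0,t;\HH)$ such that $S_t^\alpha(u,\eta)$ is defined and
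$$
\|S^\alpha_t(u,\eta)-\Phi(\alpha,u)\|_m<\e\quad\text{for all }(\alpha,u)\in\La\times K.
$$
If $T=0$, we simply say that $\Phi$ is {\it attainable}.
\end{definition}

\begin{lemma}\label{L:1.5}
{\rm(a)} The composition of maps attainable in times $T_1$ and $T_2$ is attainable in time $T_1+T_2$.

{\rm(b)} Let $\Phi$ be a map and let $T\ge0$. Assume that, for any compact $K\subset\UU$ and any $\e>0$, there are attainable maps $\Phi_1,\Phi_2$ and $t\ge0$ with $|t-T|<\e$ such that $\Phi_2\circ S_t\circ\Phi_1$ is defined and $\e$-close to $\Phi$ in the weak norm on $\La\times K$. Then $\Phi$ is attainable in time $T$.
\end{lemma}

\begin{proof}
Let $\Psi$ be continuous on an open set containing a compact set $K_1$. Then $\Psi(\tilde u)-\Psi(u)\to0$ as $\tilde u-u\to0$, uniformly in $u\in K_1$. To approximate a composition, we therefore choose the control for the first factor so accurately that the remaining factors produce a small error. The states reached by this control form a compact set, for which we choose the next control. This proves (a).

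In the setting of (b), the same argument gives controls that approximate $\Phi$ on $\La\times K$ in the weak norm. Fix $\de>0$ so small that $S_\de$ is close to the identity in $H^m$ on the compact set $\Phi(\La\times K)$. Let these controls be followed by free motion during time $\de$. By Proposition~\ref{P:1.2}, the resulting maps approximate $S_\de\circ\Phi$ in $H^m$.
\end{proof}

In particular, the attainable maps form a semigroup that is closed under convergence in the weak norm, uniform on compact sets. All passages to the limit in the next two sections rely on this lemma. In those sections, $\KK$ is assumed to be a generator.

\section{Attainability of translations}\label{S:2}

\subsection{Translations of $\theta$-component}

For $\xi,\tilde\xi\in\VV_2$, let
\begin{equation}\label{2.1}
\bB(\xi,\tilde\xi)=B_2(Q\xi,\tilde\xi)-B_2(Q\tilde\xi,\xi).
\end{equation}
Let $\xi=e^{ik\cdot x}\phi''(z)$ and $\tilde\xi=e^{il\cdot x}\psi''(z)$, with $\phi,\psi$ odd. Then $Q\xi=-ik\,e^{ik\cdot x}\phi'$ and $w[Q\xi]=-|k|^2e^{ik\cdot x}\phi$, so that
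\begin{equation}\label{2.2}
B_2(Q\xi,\tilde\xi)=e^{i(k+l)\cdot x}\bigl(k\cdot l\,\phi'\psi''-|k|^2\phi\psi'''\bigr).
\end{equation}

\begin{proposition}\label{P:2.1}
The translation $u\mapsto u+\xi$ is attainable for any $\xi\in\VV_2$.
\end{proposition}

\begin{proof}
Let $\TT$ be the set of $\xi\in\VV_2$ such that the translations by $t\xi$, $t\in\R$, are attainable. It is a vector space, closed in $\VV_2$ for the weak norm, and it contains $\HH$ by \eqref{1.4}. For $\xi\in\TT$, the right-hand side $\Psi_\xi(u)$ of \eqref{1.5} is attainable. Direct substitution gives
$$
\Psi_{-\xi-\tilde\xi}\circ\Psi_{\tilde\xi}\circ\Psi_\xi(u)=u+\tfrac12\bB(\xi,\tilde\xi).
$$
Thus $\bB(\TT,\TT)\subset\TT$, and $\TT=\VV_2$ by Theorem~\ref{T:5.1}.
\end{proof}

\subsection{Translations of $v$-component}

A {\it pair} $Y=(\zeta,A)$ consists of a field $\zeta\in\VV_1$ and an affine operator $Av=A^0v+g(\alpha)$. Here $A^0:\VV_1\to\VV_2$ is continuous and linear, $g:\La\to\VV_2$ is continuous, and $\zeta,A^0$ do not depend on $\alpha$. We associate with $Y$ the map
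$$
G_Y(v,\te)=(v+\zeta,\ \te+Av).
$$
Let $\CC$ be the set of pairs such that $G_{tY}$ is attainable for all $t>0$, and let $\LL=\CC\cap(-\CC)$. The maps $G_Y\circ G_Z$ and $G_{Y+Z}$ differ by a fixed translation of the temperature. By Proposition~\ref{P:2.1}, $\CC$ is therefore a convex cone and $\LL$ is a vector space. Both are closed under the convergence described after Lemma~\ref{L:1.5}. Limit \eqref{1.5} shows that
$$
Y[\xi]:=\bigl(Q\xi,\ B_2(\cdot,\xi)+L_2\xi\bigr)\in\LL\quad\text{for any }\xi\in\VV_2.
$$
In formulas for pairs, we write $Av$ in place of $A$.

\begin{lemma}\label{L:2.2}
If $Y=(\zeta,A)\in\LL$, then $\CC$ contains the pair
\begin{equation}\label{2.3}
\Gamma(Y)=\Bigl(-B_1(\zeta),\ A^0\bigl[b_1(\zeta,v)+QAv+L_1\zeta+f\Pi\zeta^\bot\bigr]-B_2(\zeta,Av)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We compute $G_{-\la Y}\circ S_{\la^{-2}}\circ G_{\la Y}$ by means of \eqref{1.7} with $y=(\zeta,Av)$. After the first two maps, the velocity is
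\begin{multline*}
v^*=v+\la\zeta-B_1(\zeta)\\
-\la^{-1}\bigl[L_1\zeta+f\Pi\zeta^\bot+QAv+b_1(\zeta,v-\tfrac12B_1(\zeta))\bigr]+O(\la^{-2}),
\end{multline*}
and the temperature is $\te+\la Av-B_2(\zeta,Av)+O(\la^{-1})$. The last map subtracts $\la\zeta$ from the former and $\la Av+\la A^0(v^*-v)$ from the latter. The result is $G_{\Gamma(Y)}(u)+O(\la^{-1})$, up to a translation of the temperature that depends on neither $u$ nor $\alpha$. We remove this translation by Proposition~\ref{P:2.1} and let $\la\to\infty$. It remains to note that $\Gamma(\sqrt t\,Y)=t\,\Gamma(Y)$.
\end{proof}

Let $\Gamma(Y,Z)=\Gamma(Y+Z)-\Gamma(Y)-\Gamma(Z)$, extended bilinearly to complex pairs. Then
\begin{equation}\label{2.4}
\Gamma(Y,\overline Y)=2\Gamma(\re Y)+2\Gamma(\im Y)\in\CC\quad\text{for }Y\in\LL+i\LL.
\end{equation}

\begin{proposition}\label{P:2.3}
The translation $u\mapsto u+\zeta$ is attainable for any $\zeta\in\VV$.
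\end{proposition}

\begin{proof}
We must show that $(\zeta,0)\in\LL$ for all $\zeta\in\VV_1$. Throughout the proof, $\chi=\chi(x)$ is a real smooth function, and $\phi,\psi\in C_0^\infty(0,\pi)$ are real and extended as odd periodic functions. For $n\in\Z$, we set
$$
\xi_n=\chi e^{inx_1}\phi'',\qquad\tilde\xi_n=e^{inx_1}\psi''.
$$

{\it Step 1. Removing the horizontal viscosity.} The $\alpha$-dependent part of $\Gamma(Y[\xi],Y[\tilde\xi])$ is the temperature
\begin{multline}\label{2.5}
\bB(L_2\xi,\tilde\xi)+\bB(L_2\tilde\xi,\xi)\\
+B_2\bigl(L_1Q\xi+f(Q\xi)^\bot,\tilde\xi\bigr)+B_2\bigl(L_1Q\tilde\xi+f(Q\tilde\xi)^\bot,\xi\bigr).
\end{multline}
Each of $Q,B_1,B_2$ contains one horizontal derivative. Consider two profiles with frequencies $n$ and $-n$ in $x_1$, as above. The $\alpha$-independent part of $\Gamma$ is then $O(n^3)$, and the terms with $\mu_1,\mu_2,f$ are $O(n^2)$. The terms with $\nu_2$ are $O(n^3)$, because their leading parts cancel by the antisymmetry of $\bB$. Hence, by \eqref{2.2} and \eqref{2.4},
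$$
\lim_{n\to\infty}n^{-4}\Gamma(Y[\xi_n],Y[\xi_{-n}])=\bigl(0,-2\nu_1\chi^2(\phi\phi'')'\bigr)\in\CC.
$$
On $(0,\pi)$, replace $\phi$ by $p^{-1}\phi\cos pz$ and by $p^{-1}\phi\sin pz$, add the results, and let $p\to\infty$. We get $(0,\nu_1\p_z(\chi^2\phi^2))\in\CC$.

Any positive smooth function that is even in $z$ is a limit in $L^2_zH^2_x$ of sums of products $\chi^2\phi^2$; to see this, approximate it by a step function of $z$. Any $\xi\in\VV_2$ is the $z$-derivative of such a positive function. Thus $(0,\nu_1\xi)\in\LL$ for all $\xi\in\VV_2$. From now on, {\it we omit the term $-\nu_1A^0\Delta\zeta$ from the definition \eqref{2.3} of $\Gamma$}. Property \eqref{2.4} remains true.

\smallskip
{\it Step 2. Leading terms of odd degree.} Let $Y_n,Z_n\in\LL+i\LL$ satisfy $Y_{-n}=\overline{Y_n}$ and $Z_{-n}=\overline{Z_n}$, and let $d$ be odd. Assume that
\begin{equation}\label{2.6}
(in)^{-d}\Gamma(Y_n,Y_{-n}),\qquad(in)^{-d}\Gamma(Z_n,Z_{-n}),\qquad(in)^{-d}\Gamma(Y_n,Z_{-n})
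\end{equation}
converge to pairs as $|n|\to\infty$. We claim that the third limit $X$ belongs to $\LL$.

Indeed, the first two sequences are odd in $n$, so their limits vanish. Therefore
$$
n^{-d}\,\Gamma\bigl(Y_n\pm iZ_n,\overline{Y_n\pm iZ_n}\bigr)\to\mp2i^{d+1}X\quad\text{as }n\to+\infty,
$$
and \eqref{2.4} gives $\pm X\in\CC$.

In both applications below, the expressions $\Gamma(\cdot,\cdot)$ in \eqref{2.6} are polynomials in $n$ of degree at most $d$, whose coefficients depend on $n$ only through the operators $e^{\mp inx_j}\Pi e^{\pm inx_j}$. As $|n|\to\infty$, these operators converge strongly in every Sobolev space to the projection that removes the vertical mean of the $j$-th component. So the three limits exist.

\smallskip
{\it Step 3. Pairs that act pointwise in $x$.} We apply Step 2 with $d=3$, $Y_n=Y[\xi_n]$, and $Z_n=Y[\tilde\xi_n]$. Write $Y_n=(\zeta,A)$, $Z_{-n}=(\tilde\zeta,\tilde A)$, and $N=in$. We keep only the leading power of $N$ and omit the factors $\chi$ and $e^{\pm inx_1}$. Then
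$$
\zeta\sim-N\phi'\imath,\quad w[\zeta]\sim N^2\phi,\quad\tilde\zeta\sim N\psi'\imath,\quad w[\tilde\zeta]\sim N^2\psi,\quad A^0v\sim Nv_1\phi''.
$$
The field $W=b_1(\zeta,v)+QA^0v$ is $O(N^2)$. To leading order, its first component is the baroclinic part of $N^2(\phi\,\p_zv_1-v_1\phi'-\p_z^{-1}(v_1\phi''))$. Thus
$$
W_1\sim-N^2\p_z\gamma_\phi,\qquad w[W]\sim N^3\gamma_\phi,\qquad\gamma_\phi:=\p_z^{-2}\bigl(2v_1\phi''-\phi\,\p_z^2v_1\bigr).
$$
Setting $\sigma=\psi\phi''-\phi\psi''$, we obtain
$$
\tilde A^0W\sim N^3\p_z(\gamma_\phi\psi''),\quad B_2(\tilde\zeta,A^0v)\sim N^3\p_z(v_1\psi\phi''),\quad b_1(\zeta,\tilde\zeta)\sim-N^3\sigma\imath.
$$
The two terms symmetric to the first two are obtained by exchanging $\phi$ with $\psi$ and $N$ with $-N$. Finally, $-\Delta\xi_n=n^2\xi_n-(2N\p_1\chi+\Delta\chi)e^{inx_1}\phi''$, so by \eqref{2.2} the leading term of \eqref{2.5} is now $2\nu_2N^3\sigma'\p_1\chi$. We conclude that
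\begin{equation}\label{2.7}
(\chi\sigma\imath,A_\chi)\in\LL\ \text{ for all }\chi,\qquad A_\chi v=\chi\,\p_zRv_1+2\nu_2\sigma'\p_1\chi,
\end{equation}
where $R=R_{\phi\psi}$ acts only in the variable $z$:
$$
R_{\phi\psi}v_1=\gamma_\phi\psi''-\gamma_\psi\phi''-\sigma v_1.
$$
The same holds with the two horizontal directions exchanged, both here and in the next step.

\smallskip
{\it Step 4. A product rule.} Let $\aA$ be the vector space of real continuous linear operators $\tilde R$ on smooth even functions of $z$ such that $\tilde R1=0$ and
$$
(0,\chi\,\p_z\tilde Rv_j)\in\LL\quad\text{for all }\chi\text{ and }j=1,2.
$$
Let $\tilde R\in\aA$, and let \eqref{2.7} hold for some operator $R$ and some even function $\sigma$ with zero mean. We claim that
\begin{equation}\label{2.8}
(0,\ \p_z\tilde R\,\p_z^{-1}A_\chi v)\in\LL.
\end{equation}
Apply Step 2 with $d=1$, $Y_n=e^{inx_2}(\chi\sigma\imath,A_\chi)$, and $Z_n=(0,e^{inx_2}\p_z\tilde Rv_2)$. We have $Y_n\in\LL+i\LL$, since \eqref{2.7} contains no $x_2$-derivative of $\chi$. Write again $Y_n=(\zeta,A)$ and $Z_{-n}=(0,\tilde A)$.

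The field $\zeta$ is parallel to $\imath$, and $A^0$ involves only the first component of its argument. Hence $B_2(\zeta,\tilde Av)$ and $A^0Q\tilde Av$ contain no $x_2$-derivatives and are bounded in $n$. The operator $\tilde A$ involves only the second component. For $b_1(\zeta,v)=in\,\Pi(v_2\zeta)+O(1)$, this component is $o(n)$, and the terms with $\mu_1$ and $f$ are bounded. The only remaining term is
$$
\tilde AQAv=-in\,\p_z\tilde R\,\p_z^{-1}A_\chi v+O(1).
$$
This proves \eqref{2.8}. Taking $\sigma=0$, we see that $\aA$ is closed under composition.

\smallskip
{\it Step 5. The algebra $\aA$ contains the operator $R_0$ that subtracts the mean.} We identify even functions with their restrictions to $(0,\pi)$. Let $(\cdot,\cdot)$ be the pairing in $L^2(0,\pi)$, and let $(g\otimes q)a=(q,a)g$. The functions
$$
g_\phi=z\phi'',\quad q_\phi=z\phi''-2\phi',\quad g^*_\psi=(\pi-z)\psi'',\quad q^*_\psi=(\pi-z)\psi''+2\psi'
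$$
have zero mean. For non-zero $\phi$ and $\psi$, integration by parts gives
$$
(q_\phi,g_\phi)=\int_0^\pi(g_\phi^2+\phi'^2)\,dz>0,\qquad(q^*_\psi,g^*_\psi)=\int_0^\pi(g_\psi^{*2}+\psi'^2)\,dz>0.
$$
On odd functions, $\p_z^{-2}$ has the Dirichlet kernel $-\pi^{-1}\min(z,s)(\pi-\max(z,s))$. Suppose that the support of $\phi$ lies strictly to the left of that of $\psi$. Then $\sigma=0$. Moreover, $\pi\gamma_\phi=-(\pi-z)(q_\phi,v_1)$ on the support of $\psi$, and $\pi\gamma_\psi=-z(q^*_\psi,v_1)$ on the support of $\phi$. Hence
$$
\pi R_{\phi\psi}=g_\phi\otimes q^*_\psi-g^*_\psi\otimes q_\phi\in\aA.
$$

Given non-zero $\phi,\phi_1$, choose non-zero $\psi,\psi_1$ whose supports are disjoint and lie to the right of those of $\phi,\phi_1$. The operator $R_{\phi\psi}^2$ is a combination of $g_\phi\otimes q_\phi$ and $g^*_\psi\otimes q^*_\psi$ with non-zero coefficients. The operator $R_{\phi_1\psi_1}R_{\phi\psi_1}$ annihilates $g_\psi^*$ and sends $g_\phi$ to a non-zero multiple of $g_{\phi_1}$. Composing them, we get $g_{\phi_1}\otimes q_\phi\in\aA$.

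Each of the vector spaces $\{g_\phi\}$ and $\{q_\phi\}$ is dense among the functions in $L^2(0,\pi)$ with zero mean. Indeed, a function $a$ orthogonal to the first one satisfies $(za)''=0$, and a function orthogonal to the second one satisfies $za''+4a'=0$. The solutions are $C_1+C_2z^{-1}$ and $C_1+C_2z^{-3}$, and only the constants belong to $L^2$. Since the weak norm measures $\p_z^{-1}\te$ in $L^2_zH^2_x$, we can pass to the limit and obtain $\cos pz\otimes\cos pz\in\aA$ for $p\ge1$. Summing over $p$ gives $R_0\in\aA$.

\smallskip
{\it Step 6. Conclusion.} With $\tilde R=R_0$, relation \eqref{2.8} reads $(0,A_\chi)\in\LL$. Subtracting this from \eqref{2.7}, we get $(\chi\sigma\imath,0)\in\LL$. If $\phi=z$ on the support of $\psi$, then $\sigma=-g_\psi$. By the density just proved, and by the same argument in the second horizontal direction, $(\zeta,0)\in\LL$ for every baroclinic $\zeta$.

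Now apply Lemma~\ref{L:2.2} to $(\zeta,0)$ with $\zeta=\chi a\cos z$, $a\in\R^2$, and subtract the baroclinic part. This gives $(-\Pi\diver(\chi^2a\otimes a),0)\in\CC$. Up to an additive constant, $\chi^2$ is an arbitrary smooth function. Hence $(\Pi\diver\Xi,0)\in\CC$ for every smooth symmetric matrix $\Xi(x)$. Any barotropic $\zeta\in\VV_1$ is of this form, with $\Xi=\nabla\Delta^{-1}\zeta+(\nabla\Delta^{-1}\zeta)^{\top}$.
\end{proof}

\section{Attainability of polynomial maps}\label{S:3}

Let $\{e_i\}$ be the real orthonormal Fourier basis of $H^0$. Up to normalization, it consists of three families: the barotropic fields $c_k,s_k$; the baroclinic fields obtained by multiplying $\cos(k\cdot x)\cos pz$ and $\sin(k\cdot x)\cos pz$ by a coordinate vector; and the temperatures $\cos(k\cdot x)\sin pz$, $\sin(k\cdot x)\sin pz$. We write $u_i=\lag u,e_i\rag$ and $F_i=\lag F,e_i\rag$.

A set $I$ of indices is said to be {\it free} if every real linear transformation of finitely many coordinates $u_i$, $i\in I$, that leaves the other coordinates unchanged is attainable. The transformation need not be invertible.

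\subsection{Barotropic modes}

\begin{proposition}\label{P:3.1}
The set of barotropic indices is free.
\end{proposition}

\begin{proof}
{\it Step 1. Commutators.} Let $\g$ be the set of real linear operators $X$, independent of $\alpha$ and bounded in every $H^m$, such that $e^{tX}$ is attainable for all $t\in\R$. By the Lie product formula, $\g$ is a vector space.

Let each of $X,Y$ be either an element of $\g$ or an operator $-b(\zeta,\cdot)$ with $\zeta\in E_n$. If the second case occurs, assume that both $X$ and $Y$ vanish on $E_n$. We claim that $[X,Y]\in\g$, provided that $[X,Y]$ is bounded in every $H^m$.

By \eqref{1.6} and Proposition~\ref{P:2.3}, the group generated by $-b(\zeta,\cdot)$ is attainable up to the translations by $-tL_1\zeta\in E_n$. These commute with both groups and cancel in the product $U_s=e^{-sX}e^{-sY}e^{sX}e^{sY}$, which is therefore attainable. The identity
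$$
[e^{sX},e^{sY}]=\int_0^s\!\!\int_0^se^{\tau X}e^{\tau'Y}[X,Y]\,e^{(s-\tau')Y}e^{(s-\tau)X}\,d\tau'\,d\tau
$$
shows that $s^{-2}(U_s-\mathrm{Id})$ is uniformly bounded in each $H^m$ and converges strongly to $[X,Y]$ as $s\to0$. Hence $(U_{\sqrt{t/j}})^j\to e^{t[X,Y]}$ strongly as $j\to\infty$, for any $t>0$. Exchanging $X$ and $Y$ gives negative times. In particular, $\g$ is a Lie algebra.

\smallskip
{\it Step 2. Rotation of one mode.} For $n\in\Z^2\setminus\{0\}$, let $T_n=-b(in^\bot e^{in\cdot x},\cdot)$. Using \eqref{1.2}, and taking the curl in the barotropic case, we find
\begin{gather}
T_n\vv_k=(n\wedge k)\bigl(1-|n|^2|k|^{-2}\bigr)\vv_{k+n},\label{3.1}\\
T_n(a\,e^{ik\cdot x}\cos pz)=\bigl((n\wedge k)a+(n\cdot a)n^\bot\bigr)e^{i(k+n)\cdot x}\cos pz\label{3.2}
\end{gather}
for $a\in\mathbb C^2$ and $p\ge1$. On temperatures, $T_n$ multiplies $e^{ik\cdot x}\sin pz$ by $(n\wedge k)e^{in\cdot x}$. As $n\wedge(k\pm n)=n\wedge k$, the operators $T_n$ and $T_{-n}$ commute on baroclinic fields and on temperatures. On barotropic fields, $[T_n,T_{-n}]\vv_k=d_n(k)\vv_k$, where
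\begin{equation}\label{3.3}
d_n(k)=|n|^2(n\wedge k)^2\Bigl(1-\frac{|n|^2}{|k|^2}\Bigr)\Bigl(\frac1{|k-n|^2}-\frac1{|k+n|^2}\Bigr),\qquad d_n(\pm n)=0.
\end{equation}
This function is bounded and odd in $k$. Step 1, applied to $T_n+T_{-n}$ and $i(T_n-T_{-n})$, gives $i[T_n,T_{-n}]\in\g$.

For finitely many vectors $k$ that are distinct up to sign, the functions $n\mapsto d_n(k)$ are linearly independent. Indeed, a linear relation on the lattice would be an identity between rational functions of $n$. But the irreducible real polynomial $|k-n|^2$ occurs in the denominator of only one of them, and it does not divide the corresponding numerator.

Define $J_k$ by $J_k\vv_{\pm k}=\pm i\vv_{\pm k}$ and $J_k=0$ on $E_k^\bot$. By linear independence, some real combination of the operators $i[T_n,T_{-n}]$ coincides with $J_k$ on any prescribed finite family of planes $E_l$. Its exponentials are isometries in every $H^m$. Enlarging the family and passing to the limit, we obtain $J_k\in\g$.

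\smallskip
{\it Step 3. Two modes.} Let $k,l$ be such that
\begin{equation}\label{3.4}
(k\wedge l)\,(k\cdot l)\,(|k|^2-|l|^2)\,\bigl(|k|^2|l|^2-4(k\cdot l)^2\bigr)\ne0.
\end{equation}
By Step 1, $X_+=\ad_{J_k}^2\ad_{J_l}^2(T_{l-k}+T_{k-l})$ belongs to $\g$. The operation $\ad_{J_k}^2\ad_{J_l}^2$ retains exactly the matrix entries between $E_k$ and $E_l$. Let $X_-$ be defined in the same way with $-l$ in place of $l$. By \eqref{3.1},
$$
X_\pm:\quad c_k\mapsto\beta_\pm c_l,\quad s_k\mapsto\pm\beta_\pm s_l,\quad c_l\mapsto\gamma_\pm c_k,\quad s_l\mapsto\pm\gamma_\pm s_k,
$$
where
$$
\beta_\pm=\pm(k\wedge l)\frac{|l|^2\mp2k\cdot l}{|k|^2},\qquad\gamma_\pm=\mp(k\wedge l)\frac{|k|^2\mp2k\cdot l}{|l|^2}.
$$
Condition \eqref{3.4} implies that both $\beta_-\gamma_+-\beta_+\gamma_-$ and $\beta_-\gamma_++\beta_+\gamma_-$ are non-zero.

Let $C_k$ be the operator that fixes $c_k$, changes the sign of $s_k$, and vanishes on $E_k^\bot$. We have
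$$
[X_+,X_-]=(\beta_-\gamma_+-\beta_+\gamma_-)(C_k-C_l),\qquad\ad^2_{J_k}(C_k-C_l)=-4C_k.
$$
Thus $C_k,C_l\in\g$, and $\g$ contains the components of $X_\pm$ in the joint eigenspaces of $\ad_{C_k}$ and $\ad_{C_l}$. One of these eigenspaces is spanned by the matrix units $c_k\mapsto c_l$ and $s_l\mapsto s_k$, and another by $s_k\mapsto s_l$ and $c_l\mapsto c_k$. In each of them, the components of $X_+$ and $X_-$ are independent, because $\beta_-\gamma_++\beta_+\gamma_-\ne0$. So $\g$ contains these four matrix units. Together with $J_k$ and $C_k$, they generate $\mathfrak{sl}(E_k\oplus E_l)$.

\smallskip
{\it Step 4. Dilations.} For any finite family of vectors $k$, there is a common $l$ satisfying \eqref{3.4}. Hence all transformations of finitely many barotropic coordinates with determinant one are attainable. Multiply $u_i$ by $\la\ne0$ and another barotropic coordinate $u_j$ by $\la^{-1}$, and let $j\to\infty$. Since $u_je_j\to0$ uniformly on compact subsets of $\UU$, the dilation of $u_i$ alone is attainable. This gives all invertible transformations, and the others are their limits.
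\end{proof}

\subsection{Baroclinic and temperature modes}

Let $I$ be a free set containing the barotropic indices, and let $r\in I$. We introduce two sets:
\begin{itemize}
\item $\RR_r$ consists of the continuous functions $g(\alpha,u)$, independent of $u_r$, such that $u\mapsto u+g(\alpha,u)e_r$ is attainable;
\item $\WW_r$ consists of the vectors $\zeta\in\VV$ with $\zeta_r=0$ such that $u\mapsto u+u_r\zeta$ is attainable.
\end{itemize}
Composing these maps and conjugating them by dilations of $u_r$, we see that both sets are real vector spaces. The space $\RR_r$ contains the real constants and is closed under uniform convergence on compact sets. It is stable under setting any family of coordinates with indices in $I$ to zero: conjugate by invertible diagonal maps and pass to the limit. The space $\WW_r$ is closed in $\VV$ for the weak norm.

Consider a linear functional or a vector that involves only indices outside $I$. We call the functional {\it readable} if it belongs to $\RR_r$, and the vector {\it writable} if it belongs to $\WW_r$. Conjugation by transpositions shows that this does not depend on $r\in I$.

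If $u_i$ is readable and $e_i$ is writable, then both elementary shears in the variables $(u_r,u_i)$ are attainable. So is the group $SL_2(\R)$ that they generate and, after a change of the sign of $u_r$, the transposition of $u_r$ and $u_i$. Since $I$ is infinite, any finite number of such coordinates can be exchanged with unused coordinates from $I$. Therefore {\it $I$ remains free after all such indices $i$ are added to it}.

\begin{lemma}\label{L:3.2}
Let $r\in I$, $\zeta\in\VV$, and $\hat u=u-u_re_r$.

{\rm(a)} The function $F_r(\hat u+\zeta)$ belongs to $\RR_r$.

{\rm(b)} If $\zeta_r=0$ and $b(e_r,\zeta)$ involves only indices outside $I$, then $b(e_r,\zeta)$ is writable.
\end{lemma}

\begin{proof}
For (a), let $\Theta$ multiply $u_r$ by $\de$ and then translate by $\zeta$. By \eqref{1.3},
$$
\Theta^{-1}\circ S_\de\circ\Theta(u)\to u+F_r(\hat u+\zeta)e_r\quad\text{as }\de\to0^+.
$$
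For (b), fix $\kappa>0$ and let $\Theta(u)=\hat u+\la y$, where $y=\kappa u_re_r-\kappa^{-1}\zeta$. Both $\Theta$ and $\Theta^{-1}$ are attainable. By \eqref{1.7}, as $\la\to\infty$,
$$
\Theta^{-1}\circ S_{\la^{-2}}\circ\Theta(u)\to u-\widehat{B(y)}=u+u_rb(e_r,\zeta)-\kappa^2u_r^2\widehat{B(e_r)}-\kappa^{-2}\widehat{B(\zeta)}.
$$
We remove the last term by a translation and let $\kappa\to0$.
\end{proof}

\begin{proposition}\label{P:3.3}
The set of all indices is free.
\end{proposition}

\begin{proof}
{\it Step 1. Baroclinic modes.} Let $I$ be the set of barotropic indices. By Lemma~\ref{L:3.2}(b), the real and imaginary parts of \eqref{3.2} are writable. Given a frequency $l\ne0$, choose $n$ with $n\wedge l\ne0$ and put $k=l-n$. The matrix $a\mapsto(n\wedge k)a+(n\cdot a)n^\bot$ is invertible, since its second term is nilpotent. For $l=0$, take $k=-n$, which gives the direction $n^\bot$ for any $n$. Thus all baroclinic basis vectors are writable.

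For barotropic $e_r$ and baroclinic $\zeta$, integration by parts gives
$$
F_r(\hat u+\zeta)-F_r(\hat u)=\bigl\lag v,(\nabla e_r+(\nabla e_r)^\top)\zeta\bigr\rag-\lag B_1(\zeta),e_r\rag.
$$
Hence the first term on the right is readable. Let $e_r$ be proportional to $(0,\sin x_1)$ or to $(0,\cos x_1)$. Then $\nabla e_r+(\nabla e_r)^\top$ is a constant invertible matrix multiplied by $\cos x_1$ or by $\sin x_1$. As $\cos^2x_1+\sin^2x_1=1$, all baroclinic coordinates are readable. So the set of all velocity indices is free. We denote it by $I$ from now on.

\smallskip
{\it Step 2. A dense set of temperatures.} Let $\mathcal Z$ be the span of the functions $B_2(\zeta,\xi)$, where $\zeta\in\VV_1$ and $\xi$ is either $\cos x_1\sin z$ or $\sin x_1\sin z$. We claim that $\mathcal Z$ is dense in $\VV_2$ for the weak norm.

Let $\vartheta\in H^1_zH^{-2}_x$ be odd in $z$ and annihilate $\mathcal Z$, and let $\nabla_3$ be the full gradient. Then $\vartheta\nabla_3\xi$ is orthogonal to all the fields $(\zeta,w[\zeta])$. By parity, it is orthogonal to every divergence-free field on $\T^3$ with zero mean. Thus $\nabla_3\vartheta\times\nabla_3\xi=0$ for both functions $\xi$. Their gradients are independent where $\sin2z\ne0$, so $\vartheta$ is locally constant there. Being continuous and odd in $z$, it vanishes.

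By Lemma~\ref{L:3.2}(b) and the Fourier expansion of $\zeta$, the elements of $\mathcal Z$ are writable. Hence so are all temperatures.

\smallskip
{\it Step 3. Reading the temperature.} Let $e_i$ be the normalization of one of the two functions $\xi$ in Step 2. With a suitable choice of signs in the basis, $e_r=-Qe_i$ is a baroclinic basis vector. Setting the velocity to zero in $F_r(\hat u)$, we find that $u_i+\lag h,e_r\rag\in\RR_r$. Since $e_i$ is writable, $SL_2(\R)$ acts by attainable maps in the variables $(u_r,\,u_i+\lag h,e_r\rag)$. In particular, we can exchange these two variables, and therefore dilate the second one.

Repeat the proof of Lemma~\ref{L:3.2}(a) with this dilation. It shows that we can add to $u_i$ any real multiple of $F_i(\check u+\zeta)$, where $\check u$ is $u$ with $u_i$ replaced by $-\lag h,e_r\rag$. For $\zeta\in\VV_1$, the operator $B_2(\zeta,\cdot)$ is skew-symmetric, so
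$$
F_i(\check u+\zeta)-F_i(\check u)=\lag\te,B_2(\zeta,e_i)\rag.
$$
The right-hand side does not depend on $\alpha$, $u_i$, or $u_r$. Conjugating by the exchange of the two variables, we see that it is readable. By the density of $\mathcal Z$, all temperature coordinates are readable.
\end{proof}

\subsection{Nonlinear maps}

Let $E$ be the span of finitely many vectors $e_i$, and let $P_E$ be the orthogonal projection onto it.

\begin{proposition}\label{P:3.4}
Let $G(\alpha,\cdot):E\to E$ be a polynomial map whose coefficients are real continuous functions on $\La$. Then $u\mapsto G(\alpha,P_Eu)$ is attainable in any time $T\ge0$.
\end{proposition}

\begin{proof}
{\it Step 1. The case $T=0$.} Let $\mathcal P$ be the space of functions $g(\alpha,u)$ that depend on finitely many coordinates and belong to $\RR_r$ for one, and hence for every, index $r$ outside these coordinates. It contains the constants and the coordinates. Setting all coordinates to zero in Lemma~\ref{L:3.2}(a), we see that it also contains the functions $\alpha\mapsto F_r(\zeta)$ for all $r$ and $\zeta$. These functions separate the points of $\La$, since the vector field $F$ determines $h$, $L_1$, $L_2$, and $f$.

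By \eqref{3.1}, there are distinct barotropic indices $i,j,r$ with $\lag b(e_i,e_j),e_r\rag\neq0$. For them,
$$
F_r(u_ie_i+u_je_j)-F_r(0)=-u_iu_j\lag b(e_i,e_j),e_r\rag.
$$
Thus $u_iu_j\in\RR_r$. By permutation of the coordinates, this holds for any three distinct indices. Given $g,\tilde g\in\mathcal P$, choose $i,j,r$ on which they do not depend. Conjugation by $u\mapsto u+ge_i+\tilde ge_j$ gives $(u_i+g)(u_j+\tilde g)\in\RR_r$. Setting $u_i=u_j=0$, we get $g\tilde g\in\mathcal P$. So $\mathcal P$ is an algebra. By the Stone--Weierstrass theorem, it contains $C(\La,\R)$, and hence the components of $G$.

The projection $P_E$ is attainable, as a limit of maps that annihilate finitely many coordinates. We apply $P_E$ and then add the components of $G(\alpha,P_Eu)$ to $\dim E$ coordinates outside $E$. Finally, a linear map replaces the coordinates in $E$ by these values and resets the auxiliary coordinates to zero.

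\smallskip
{\it Step 2. The case $T>0$.} By Lemma~\ref{L:1.5}(a) and the identity $P_E^2=P_E$, it suffices to show that $P_E$ is attainable in every sufficiently small time $\de$. By \eqref{1.3} and Cauchy's formula, the matrix $N_\alpha=P_E\,D_uS^\alpha_\de(0)|_E$ is continuous in $\alpha$, and it is invertible for all $\alpha\in\La$ if $\de$ is small. By Step 1, the maps
$$
\Phi_1(u)=\kappa P_Eu,\qquad\Phi_2(u)=\kappa^{-1}N_\alpha^{-1}P_E\bigl(u-S^\alpha_\de(0)\bigr)
$$
are attainable. As $\kappa\to0$, we have $\Phi_2\circ S_\de\circ\Phi_1\to P_E$, and Lemma~\ref{L:1.5}(b) applies.
\end{proof}

\section{Controllability and long-time dynamics}\label{S:4}

\subsection{Approximation of maps with their derivatives}

\begin{theorem}\label{T:4.1}
Let $\KK$ be a generator, let $\La\subset\mathfrak P$ be compact, and let $E$ be the span of finitely many vectors $e_i$. Let $G:\La\times E\to E$ be continuous together with its derivatives in the second variable up to order $r\ge0$. For any $T,R,\e>0$ and any $m$, there is $\eta\in C_0^\infty((0,T),\HH)$ such that, for every $\alpha\in\La$, the $H^m$-valued function
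$$
u\mapsto S_T^\alpha(u,\eta)-G(\alpha,P_Eu)
$$
has $C^0$-norm less than $\e$ on the ball $\{\|u\|_1\le R\}$ of $V$, and $C^r$-norm less than $\e$ on the ball $\{\|u\|_2\le R\}$ of $H^2$.
\end{theorem}

\begin{proof}
By the Weierstrass theorem and a partition of unity on $\La$, we may assume that $G$ is as in Proposition~\ref{P:3.4}. Let $\Phi(\alpha,u)=G(\alpha,P_Eu)$. Let $K_0$ be the union of the real ball of radius $R$ in $V$ and the complex ball of radius $R+1$ in $H^2$. By holomorphy and Cauchy's inequalities, it suffices to approximate $\Phi$ uniformly on $K_0$.

By Proposition~\ref{P:1.1}, for small $\de>0$ the sets $S^\alpha_\de(K_0)$ lie in a compact set $K\subset\UU$. Eq.~\eqref{1.1} shows that $P_E(S_\de(u)-u)=O(\de)$ on $K_0$. We can therefore fix $\de<T/2$ such that $S_s\circ\Phi\circ S_\de$ is as close to $\Phi$ on $K_0$ as we wish, for all $s\in[0,2\de]$.

By Proposition~\ref{P:3.4}, $\Phi$ can be approximated on $K$, with any accuracy, in a time $t$ such that $|t-(T-2\de)|<\de$. Let this control be preceded by free motion during time $\de$ and followed by free motion during time $s=T-\de-t\in(0,2\de)$. This gives the required approximation at time exactly $T$. By Proposition~\ref{P:1.1}(b) and the compactness of $\La\times K$, we can replace the control by an element of $C_0^\infty((\de,T),\HH)$ close to it in $L^2$.
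\end{proof}

\subsection{Proof of Theorems A and B}

\begin{proof}[Proof of Theorem A]
Let $\La$ be the projection of $\mathcal X$ to $\mathfrak P$. As $\Phi(\mathcal X)$ is compact in $H^m$, we may assume that $\Phi$ has finitely many non-zero Fourier components. The polynomials in the coordinates $u_i$ with coefficients in $C(\La,\R)$ separate the points of $\mathcal X$. By the Stone--Weierstrass theorem, $\Phi$ is thus a uniform limit of maps $G(\alpha,P_Eu)$, to which Theorem~\ref{T:4.1} applies.
\end{proof}

\begin{proof}[Proof of Theorem B]
Theorem A gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is obvious. Suppose that the vectors $(k,\pm p)$ generate a proper subgroup of $\Z^3$. The states whose Fourier spectrum lies in this subgroup form a proper closed subspace of $H^0$. It contains $\HH$, and its regular elements are mapped into it by $M$ and $B$. By Picard's iteration, solutions with $h=0$ issued from the origin stay in this subspace. So (iii) fails.

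A generator contains three vectors that are linearly independent modulo two. At most one of them has $k=0$, whence $\dim\HH\ge5$. Equality holds for \eqref{0.4}.
\end{proof}

\subsection{Proof of Theorem C}

We write $u=(a,y)$, where $a\in E$ and $y\in H^2\cap E^\bot$, and denote by $\mathcal B$ the closed unit ball of the latter space. Choose $\kappa>0$ such that $g_\alpha((1+2\kappa)D)\subset(1-\kappa)D$ for all $\alpha$. Let $\rho:E\to(1+2\kappa)D$ be smooth and equal to the identity on $(1+\kappa)D$.

For small $\de>0$, Theorem~\ref{T:4.1} provides a control such that
$$
S_T^\alpha(u,\eta)=g_\alpha(\rho(P_Eu))+\mathcal E_\alpha(u),
$$
where $\|\mathcal E_\alpha(u)\|_2\le\de$ for $\|u\|_1\le R$, and the $C^{r+1}$-norm of $\mathcal E_\alpha$ on $(1+\kappa)D\times\mathcal B$ is at most $\de$. We extend $\eta$ periodically. The period map sends both $\{\|u\|_1\le R\}$ and $D\times\mathcal B$ into $D\times\de\mathcal B$. On $D\times\mathcal B$, it coincides with
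$$
\mathcal S(a,y)=g_\alpha(a)+\chi(a)\mathcal E_\alpha(a,y),\qquad(a,y)\in E\times\mathcal B,
$$
where $\chi$ is a cut-off function equal to one on $D$ and supported in $(1+\kappa)D$.

We now use the classical graph transform. Let $\mathcal G$ be the set of functions $\psi:E\to H^2\cap E^\bot$ with $\|\psi\|_{C^{r,1}}\le1$. It is complete for the uniform distance. For $\psi\in\mathcal G$, the map $a\mapsto P_E\mathcal S(a,\psi(a))$ is $O(\de)$-close to $g_\alpha$ in $C^{r,1}$. Hence it is a diffeomorphism of $E$, with uniform bounds on the derivatives of its inverse. It follows that $\mathcal S$ sends the graph of $\psi$ onto the graph of a function $\psi^*$ with $\|\psi^*\|_{C^{r,1}}\le C\de$.

Let $(a^*,y^*)=\mathcal S(a,y)$. Comparing this point with $\mathcal S(a,\psi(a))$, we obtain
\begin{equation}\label{4.1}
\|y^*-\psi^*(a^*)\|_2\le C\de\,\|y-\psi(a)\|_2.
\end{equation}
For small $\de$, the map $\psi\mapsto\psi^*$ is therefore a contraction of $\mathcal G$. Let $\mathcal M_\alpha$ be the graph over $D$ of its fixed point. It is mapped into itself, the induced map of $D$ is $O(\de)$-close to $g_\alpha$ in $C^r$, and iteration of \eqref{4.1} gives the attraction estimate. All constants are uniform in $\alpha\in\La$.\qed

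\section{Saturating sets of modes}\label{S:5}

This section uses only formulas \eqref{2.1} and \eqref{2.2}.

\begin{theorem}\label{T:5.1}
Let $\KK$ be a generator. Let $\TT\subset\VV_2$ be a vector space that contains $\HH$, satisfies $\bB(\TT,\TT)\subset\TT$, and is closed in $\VV_2$ for the weak norm. Then $\TT=\VV_2$.
\end{theorem}

\begin{proof}
For $k\in\Z^2$, let $\TT_k$ be the space of odd functions $g(z)$ such that $e^{ik\cdot x}g\in\TT+i\TT$. Let $\Sigma$ be the set of $(k,p)$, $p\ge1$, such that $\TT_k$ contains a sine polynomial of degree exactly $p$. This set contains $\KK$ and is symmetric under $k\mapsto-k$.

By \eqref{2.2}, if $\phi''\in\TT_k$ and $\psi''\in\TT_l$, then
\begin{equation}\label{5.1}
k\cdot l\,(\phi'\psi''-\psi'\phi'')-|k|^2\phi\psi'''+|l|^2\psi\phi'''\in\TT_{k+l}.
\end{equation}
For $\phi=\sin pz$ and $\psi=\sin qz$, twice this function equals
\begin{equation}\label{5.2}
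c(k,p;l,q)\sin(p+q)z+\bigl(q^3|k|^2+p^3|l|^2+pq(p+q)\,k\cdot l\bigr)\sin(p-q)z,
\end{equation}
where
$$
c(k,p;l,q)=q^3|k|^2-p^3|l|^2+pq(p-q)\,k\cdot l=(qk-pl)\cdot(q^2k+p^2l).
$$
Looking at the terms of highest degree, we get the rule
\begin{equation}\label{5.3}
(k,p),(l,q)\in\Sigma,\quad c(k,p;l,q)\ne0\quad\Longrightarrow\quad(k+l,p+q)\in\Sigma.
\end{equation}

{\it Step 1. The set $\Sigma$ contains a point $(0,d)$.} Assume the contrary. Since $c(k,p;-k,q)=(p+q)(q^2-p^2)|k|^2$, for each $k$ there is then at most one $p$ with $(k,p)\in\Sigma$.

We claim that $c$ vanishes on $\Sigma\times\Sigma$. Otherwise, \eqref{5.3} gives a point $(n,s)=(k+l,p+q)\in\Sigma$ with $n\ne0$. As $(k,p+2q)\notin\Sigma$, we must have $c(n,s;-l,q)=0$, that is,
$$
\Bigl(l+\frac qs\,n\Bigr)\cdot\Bigl(l-\frac{q^2}{s^2}\,n\Bigr)=0.
$$
Thus $l$ lies on the circle whose diameter joins $-qs^{-1}n$ to $q^2s^{-2}n$, and so $l\cdot n\le q^2s^{-2}|n|^2$. In the same way, $k\cdot n\le p^2s^{-2}|n|^2$. Adding these inequalities gives $(p+q)^2\le p^2+q^2$, which is false.

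Using both $l$ and $-l$, we deduce that $|k|^2/p^3$ is a positive constant on $\Sigma$ and that $(p-q)\,k\cdot l=0$ for any two points of $\Sigma$. Suppose that $(k,p),(l,q)\in\KK$ and $p\ne q$. Then $k\cdot l=0$, and \eqref{5.2} shows that $(k+l,|p-q|)\in\Sigma$. This implies $p^3+q^3=|p-q|^3$, which is impossible.

Hence all points of $\KK$ have the same $p$ and the same $|k|$. Since $\KK$ is a generator, $p=1$. But $k_1+k_2\equiv|k|^2\pmod2$, so all the vectors $(k,\pm1)$ satisfy one non-trivial linear relation modulo two. They do not generate $\Z^3$, a contradiction.

\smallskip
{\it Step 2. Finite codimension.} Let $\Sigma^*\subset\Z^2\times(\Z/d\Z)$ be the set of classes $(l,q)$ such that $(l,q')\in\Sigma$ for all sufficiently large $q'\equiv q$. If $(k,p)\in\KK$ and $k\ne0$, then $c(k,p';0,d)=d^3|k|^2\neq0$ for all $p'$, so the class of $(k,p)$ belongs to $\Sigma^*$. In particular, $\Sigma^*$ is not empty.

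Unless $k=l=0$, the function $q\mapsto c(k,p;l,q)$ is a non-zero polynomial. By \eqref{5.3}, $\Sigma^*$ is therefore stable under addition of $(\pm k,p)$ for any $(k,p)\in\KK$ with $k\neq0$. It is also stable under subtraction of these two elements, because their sum has finite order.

If $(0,p)\in\KK$, we can add it to any $(l,q)\in\Sigma^*$ with $l\ne0$. For $l=0$, we first add an element of $\KK$ with $k\ne0$, then add $(0,p)$, and then subtract the first element. The class of $(0,p)$ has finite order, so it can be subtracted as well.

As $\KK$ is a generator, $\Sigma^*$ is the whole group. Thus, for every $k$, the sine polynomials in $\TT_k$ have finite codimension among all sine polynomials.

\smallskip
{\it Step 3. Density.} By the closedness of $\TT$, it suffices to show that a function $\vartheta\in H^1_0(0,\pi)$ annihilating $\TT_k$ is zero.

Let $k\ne0$. By \eqref{5.1} with $l=0$, the bilinear form
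$$
\beta(\phi,g)=\int_0^\pi\vartheta\,\phi\,g'\,dz
$$
vanishes when $\phi''\in\TT_k$ and $g\in\TT_0$. By Step 2, it has finite rank on sine polynomials, and hence on smooth odd functions. If $\vartheta\ne0$, there are arbitrarily many disjoint intervals, each supporting functions $\phi_j,g_j$ with $\beta(\phi_j,g_j)\ne0$. The matrix $(\beta(\phi_i,g_j))$ is then diagonal and invertible, which contradicts the bound on the rank. So $\TT_k$ contains all smooth odd functions.

Let $k=0$. Applying \eqref{5.1} to two opposite non-zero frequencies, we find that $(\phi\psi''-\psi\phi'')'\in\TT_0$ for all smooth odd $\phi,\psi$. Take $\psi\in C_0^\infty(0,\pi)$, and let $\phi$ be equal to $1$ or to $z$ on its support. We get $\vartheta'''=0$ and $(z\vartheta')''=0$ on $(0,\pi)$. Hence $\vartheta''=0$, and the boundary conditions give $\vartheta=0$.
\end{proof}

\section{Proof of Propositions \ref{P:1.2} and \ref{P:1.3}}\label{S:6}

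{\it Step 1. A scale of norms.} For integers $j\ge-1$, we define in terms of the Fourier coefficients
$$
|u|_j^2=\sum_{k,p}(1+|k|^2)^2(1+|k|^2+p^2)^j\Bigl(|v_{k,p}|^2+\frac{|\te_{k,p}|^2}{1+p^2}\Bigr),
$$
and denote by $(\cdot,\cdot)_j$ the corresponding Hermitian product. On $\UU$, the norm $|\cdot|_0$ is equivalent to the weak norm, and $c\|u\|_{j-1}\le|u|_j\le C\|u\|_{j+2}$. We claim that
\begin{equation}\label{6.1}
|B(u,\tilde u)|_{-1}\le C\bigl(|u|_0|\tilde u|_1+|u|_1|\tilde u|_0\bigr).
\end{equation}

Let $\mathcal Y=L^2_zH^2_x$ and $w=w[v]$. We use the divergence forms
$$
B_1=\Pi\bigl(\diver(v\otimes\tilde v)+\p_z(w\tilde v)\bigr),\qquad B_2=\diver(v\tilde\te)+\p_z(w\tilde\te).
$$
Recall that multiplication by an element of $H^2(\T^2)$ is bounded in $H^1(\T^2)$ and in $H^2(\T^2)$, and that $H^1_z\subset L^\infty_z$ and $L^1_z\subset H^{-1}_z$. Since $w$ is a vertical primitive of $-\diver v$, we have $\|w\|_{L^\infty_zH^1_x}\le C|u|_0$ and $\|w\|_{L^\infty_zH^2_x}\le C|u|_1$. Therefore
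\begin{align*}
|B_1|_{-1}&\le C\bigl(\|v\otimes\tilde v\|_{\mathcal Y}+\|w\tilde v\|_{\mathcal Y}\bigr)\le C\bigl(|u|_0|\tilde u|_1+|u|_1|\tilde u|_0\bigr),\\
|B_2|_{-1}&\le C\bigl(\|v\tilde\te\|_{L^1_zH^2_x}+\|w\tilde\te\|_{L^2_zH^1_x}\bigr)\le C|u|_0\|\tilde\te\|_{\mathcal Y}\le C|u|_0|\tilde u|_1.
\end{align*}
This proves \eqref{6.1}. Parity was not used, so the estimate also applies to derivatives of $u$ and $\tilde u$. The Leibniz rule and interpolation then give
\begin{equation}\label{6.2}
|B(u)|_{j-1}\le C_j|u|_0|u|_{j+1},\qquad j\ge0.
\end{equation}

Multiplication by a smooth function is bounded in each of these norms, and the norm of the velocity component is stronger than that of the temperature component. Hence, for some $m=m(j)$,
\begin{equation}\label{6.3}
|b(y,u)|_{j-1}\le C_j\|y\|_m|u|_j,\qquad|(Q\te,0)|_{j-1}\le C|u|_j.
\end{equation}
The second inequality holds because the symbol of $Q$ is $-k/p$. Moreover, for $\zeta\in E_k$,
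\begin{equation}\label{6.4}
\re\bigl((L_1v,L_2\te),u\bigr)_j\ge c|u|_{j+1}^2,\qquad|\re(b(\zeta,u),u)_j|\le C_{j,\zeta}|u|_j^2.
\end{equation}
The last bound follows from \eqref{1.2}. Indeed, $\zeta\cdot\nabla$ is skew-adjoint and commutes with Fourier multipliers in $z$, and its commutator with a horizontal derivative of order $l$ is a horizontal differential operator of order $l$.

\smallskip
{\it Step 2. Proof of Proposition \ref{P:1.2}.} The difference $\rho(t)=S_t(\tilde u)-S_t(u)$ satisfies
$$
\dot\rho+M\rho+b(S_t(u),\rho)+B(\rho)=0,
$$
where $S_t(u)$ is bounded in $\UU$ for $t\le\de$ and $u\in K$. Let $N=m+3$. By \eqref{6.2}--\eqref{6.4},
$$
\tfrac d{dt}|\rho|_j^2+2c|\rho|_{j+1}^2\le C|\rho|_j^2+C|\rho|_0|\rho|_{j+1}^2,\qquad0\le j\le N.
$$
As long as $C|\rho|_0\le c$, this gives
\begin{equation}\label{6.5}
\tfrac d{dt}|\rho|_j^2+c|\rho|_{j+1}^2\le C|\rho|_j^2.
\end{equation}
If $|\rho(0)|_0$ is small, the case $j=0$ shows that this condition persists, and the case $j=N$ excludes blow-up on $[0,\de]$. By \eqref{6.5}, the function
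$$
\mathcal N(t)=\sum_{j=0}^N\frac{(ct)^j}{j!}\,|\rho(t)|_j^2
$$
satisfies $\dot{\mathcal N}\le C\mathcal N$. Thus $|\rho(\de)|_N\le C_\de|\rho(0)|_0$, as required.

\smallskip
{\it Step 3. Stability of approximate solutions.} Let $\zeta\in E_k$ be fixed, possibly zero. Suppose that $u^a=(v^a,\te^a)$ satisfies on $[0,\de]$, in every Sobolev norm,
\begin{equation}\label{6.6}
\dot u^a-F(u^a)-\eta=O(1),\qquad v^a=\de^{-1}\zeta+O(\de^{-1/2}),\qquad\te^a=O(\de^{-1}).
\end{equation}
We claim that, for small $\de$, the solution $u$ with the same control and the same initial value exists on $[0,\de]$ and satisfies, in every Sobolev norm,
\begin{equation}\label{6.7}
v-v^a=O(\de),\qquad\te-\te^a=O(\de^{1/2}).
\end{equation}

Let $\rho=(v-v^a,\ \de^{1/2}(\te-\te^a))$ and $y^a=(v^a-\de^{-1}\zeta,\ \de^{1/2}\te^a)$, so that $y^a=O(\de^{-1/2})$. As $B_2$ is linear in the temperature,
\begin{multline*}
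\dot\rho+\bigl(L_1\rho_1+f\Pi\rho_1^\bot+\de^{-1/2}Q\rho_2,\ L_2\rho_2\bigr)\\
+\de^{-1}b(\zeta,\rho)+b(y^a,\rho)+B(\rho)=O(1).
\end{multline*}
For $j\ge3$, estimates \eqref{6.2}--\eqref{6.4} and Young's inequality give
$$
\tfrac d{dt}|\rho|_j^2+c|\rho|_{j+1}^2\le C\de^{-1}|\rho|_j^2+C\de+C|\rho|_0|\rho|_{j+1}^2.
$$
Since $\rho(0)=0$, Gronwall's inequality yields $|\rho|_j\le C\de$ for $t\le\de$, as long as $C|\rho|_0\le c$. For small $\de$, a continuity argument shows that this bound holds on the whole interval. This proves \eqref{6.7}.

\smallskip
{\it Step 4. Proof of Proposition \ref{P:1.3}.} Expansion \eqref{1.3} follows from Eq.~\eqref{1.1}, because the solutions are bounded in $\UU$ on a common time interval. For the other statements, we exhibit functions satisfying \eqref{6.6}. Let $s=t/\de$.

For \eqref{1.4}, take $u^a=u+s\eta$.

For \eqref{1.5}, take $u^a=\de^{-1}\xi+q(s)$, where $\p_sq=-M\xi-b(\xi,q)$ and $q(0)=u$. Explicitly,
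$$
q(s)=\bigl(v-sQ\xi,\ \te-sL_2\xi-B_2(sv-\tfrac12s^2Q\xi,\xi)\bigr).
$$
As $B(\xi)=0$, the residual is $-F(q)=O(1)$.

For \eqref{1.6}, take $u^a=\de^{-1}\zeta+q(s)$ with $q(s)=e^{-sb(\zeta,\cdot)}u-sL_1\zeta$. We have $\Pi\zeta^\bot=0$, $B(\zeta)=0$, and $b(\zeta,L_1\zeta)=0$, so the residual is again $-F(q)$.

For \eqref{1.7}, take
$$
u^a=\la y+u-sB(y)-\la^{-1}\bigl(sMy+b(y,su-\tfrac12s^2B(y))\bigr).
$$
The terms of orders $\la^2$ and $\la$ in $\dot u^a-F(u^a)$ cancel, so the residual is $O(1)$.

In each case, \eqref{6.7} at time $t=\de$ gives the required statement.\qed

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{GHM18}

\bibitem[ABS16]{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev. Ensemble controllability by Lie algebraic methods. {\it ESAIM Control Optim. Calc. Var.}, 22:921--938, 2016.

\bibitem[AC09]{AC} A.~Agrachev and M.~Caponigro. Controllability on the group of diffeomorphisms. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2503--2509, 2009.

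\bibitem[AS05]{AS05} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. {\it J. Math. Fluid Mech.}, 7:108--152, 2005.

\bibitem[AS06]{AS06} A.~Agrachev and A.~Sarychev. Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing. {\it Comm. Math. Phys.}, 265:673--697, 2006.

\bibitem[AS20]{AS20} A.~Agrachev and A.~Sarychev. Control in the spaces of ensembles of points. {\it SIAM J. Control Optim.}, 58, 2020. arXiv:1907.00905.

\bibitem[BGN23]{BGN} P.-M.~Boulvard, P.~Gao, and V.~Nersesyan. Controllability and ergodicity of 3D primitive equations driven by a finite-dimensional force. {\it Arch. Ration. Mech. Anal.}, 247, 2023. arXiv:2010.05976.

\bibitem[BP24]{BP} K.~Beauchard and E.~Pozzoli. Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms. Preprint, 2024.

\bibitem[BPS24]{BPS} J.~Bedrossian and S.~Punshon-Smith. Chaos in stochastic 2d Galerkin--Navier--Stokes. {\it Comm. Math. Phys.}, 405, 2024.

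\bibitem[CT03]{CT03} C.~Cao and E.~S.~Titi. Global well-posedness and finite-dimensional global attractor for a 3-D planetary geostrophic viscous model. {\it Comm. Pure Appl. Math.}, 56:198--233, 2003.

\bibitem[CT07]{CT07} C.~Cao and E.~S.~Titi. Global well-posedness of the three-dimensional viscous primitive equations of large scale ocean and atmosphere dynamics. {\it Ann. of Math.}, 166:245--267, 2007.

\bibitem[GHM18]{GHM} N.~Glatt-Holtz, D.~Herzog, and J.~Mattingly. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. {\it Ann. PDE}, 4, 2018.

\bibitem[Kob07]{Kob} G.~M.~Kobelkov. Existence of a solution ``in the large'' for ocean dynamics equations. {\it J. Math. Fluid Mech.}, 9:588--610, 2007.

\bibitem[KZ07]{KZ} I.~Kukavica and M.~Ziane. On the regularity of the primitive equations of the ocean. {\it Nonlinearity}, 20:2739--2753, 2007.

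\bibitem[LK09]{LK} J.-S.~Li and N.~Khaneja. Ensemble control of Bloch equations. {\it IEEE Trans. Automat. Control}, 54:528--536, 2009.

\bibitem[LLL26]{LLL} Q.~Lin, R.~Liu, and K.~Lu. Spectral gap for the stochastic primitive equations under degenerate Brownian forcing. arXiv:2610.05814, 2026.

\bibitem[LTW92]{LTW} J.-L.~Lions, R.~Temam, and S.~Wang. On the equations of the large-scale ocean. {\it Nonlinearity}, 5:1007--1053, 1992.

\bibitem[NR24]{NR} V.~Nersesyan and M.~Rissel. Global controllability of Boussinesq flows by using only a temperature control. arXiv:2404.09903, 2024.

\bibitem[Pet06]{Pet} M.~Petcu. On the three-dimensional primitive equations. {\it Adv. Differential Equations}, 11:1201--1226, 2006.

\bibitem[Ply74]{Ply} R.~V.~Plykin. Sources and sinks of A-diffeomorphisms of surfaces. {\it Math. USSR-Sb.}, 23:233--253, 1974.

\bibitem[Shi06]{Shi} A.~Shirikyan. Approximate controllability of three-dimensional Navier--Stokes equations. {\it Comm. Math. Phys.}, 266:123--151, 2006.

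\bibitem[TdL22]{TdL} F.~Torres de Lizaur. Chaos in the incompressible Euler equation on manifolds of high dimension. {\it Invent. Math.}, 228, 2022. arXiv:2104.00647.

\bibitem[Vak19]{Vak} S.~Vakulenko. Strange attractors for Oberbeck--Boussinesq model. arXiv:1901.01254, 2019.

\end{thebibliography}

\end{document}
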